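# SELF-VALUING CLIENTS: ALL N SHAPLEY VALUES FROM Θ(√N) TRAININGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Learning (FL), a client is harmful if including it raises the final loss of the global model. Testing this directly for $N$ clients takes $N+1$ trainings, and general-purpose estimators of Shapley and Banzhaf values need about as many. Self-regulating FL therefore relies on a proxy, the client's inference loss. We show that inference losses can recover the true values with far fewer than $N$ trainings. Consider any empirical risk minimizer, convex or not, whose validation loss is Lipschitz in the training weights. With $O(\sqrt N/\eta^3)$ trainings, every client can estimate its own Shapley or Banzhaf value, with root-mean-square error $\eta$ times the bound on one client's influence. We prove that this is optimal in both $N$ and $\eta$ for budgets up to $N/\log N$. For sufficiently stable learners the cost drops to $O(1/\eta^2)$, and at fixed accuracy we locate the stability threshold up to a constant. In the same range, $\Theta(\sqrt N/\eta^3)$ gradient evaluations are necessary and sufficient for the Shapley values of an arbitrary function with bounded partial derivatives.

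## 1 INTRODUCTION

**Motivation.** FedSRC (Anonymous) proposes that FL clients decide for themselves whether to train, which saves their resources and keeps them anonymous. It calls a client $\epsilon$-bad if its inclusion raises the converged global loss by more than $\epsilon$. It then sets this definition aside, because applying it would take $N+1$ trainings and expose individual clients. Its clients threshold their inference loss instead.

That loss cannot determine harm in general. Adding a constant to a client's loss function changes its inference loss and changes no trained model. So the underlying question remains: *can clients learn their true effect on the global model from their own losses, and how many trainings does this take?*

**Limitations of existing approaches.** General-purpose data valuation retrains on many subsets and records one validation score per training (Ghorbani & Zou, 2019; Wang & Jia, 2023; Musco & Witter, 2025). Resolving $N$ values at the scale of one client's influence then takes nearly $N$ trainings. Derivative-based methods obtain $N$ numbers per training (Koh & Liang, 2017; Ko et al., 2024), but they measure infinitesimal reweighting. This can differ greatly from removal when the model fits each client closely.

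**Our contribution.** We give a protocol, SVC (**S**elf-**V**aluing **C**lients), in which each client estimates its own value using two forward passes per repetition. We prove three results.

1. **A quadratic saving.** $O(\sqrt N/\eta^3)$ trainings suffice for Shapley and Banzhaf values. We assume no convexity, differentiability, sparsity, or bound on model size. For leave-one-out effects with about $K$ other clients absent at random, $O(N/(\eta^3\sqrt K))$ trainings suffice.
2. **A matching lower bound.** No adaptive method improves these rates, even if it sees every trained model and every client's loss. With nobody absent, $\Omega(N)$ trainings are necessary.
3. **A threshold in stability.** At fixed accuracy, the cost jumps from $O(1)$ to $\Theta(N/\sqrt K)$ as one ratio of influences crosses order $\sqrt K$.

To our knowledge, this is the first method that estimates all Shapley values at this accuracy from polynomially fewer than $N$ trainings under Lipschitz conditions alone.

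## 2 PRELIMINARIES

### 2.1 Federated Learning

**Problem formulation.** Let $\mathcal W$ be any set of models. Client $k\in\{1,\dots,N\}$, with $N\ge2$, has a loss $F_k:\mathcal W\to\mathbb R$. Let $R$ be a regularizer and $V$ the loss by which the global model is judged. For weights $p\in[0,1]^N$ and $t\ge0$, define

$$\Phi(p,t)=\min_{w\in\mathcal W}\Big\{R(w)+\sum_{k=1}^Np_kF_k(w)+tV(w)\Big\}.\tag{1}$$

We assume the minimum is attained and fix a measurable choice of minimizer $w(p,t)$. A *training* is one computation of $w(p,t)$.

The loss $V$ may come from a validation set. It may also be the global objective $\frac1N\sum_kF_k$, in which case the term $tV$ adds $t/N$ to every client's weight.

**Notation.** We write $p^{k\to\theta}$ for $p$ with coordinate $k$ set to $\theta$, and $\|v\|_N^2=\frac1N\sum_kv_k^2$. For a coalition $x\in\{0,1\}^N$, let $u(x)=V(w(x,0))$.

### 2.2 Measuring the Harm of a Client

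**Definition 1 (Harm).** *Let $x$ have independent Bernoulli$(q)$ coordinates, and set*

$$\phi_k=\mathbb E\big[u(x^{k\to1})-u(x^{k\to0})\big].$$

*Either $q\in[1/2,1]$ is fixed and $K=Nq(1-q)$, or $q$ is uniform on $[0,1]$ and $K=N/\pi^2$.*

For $q=1$, the condition $\phi_k>\epsilon$ is FedSRC's definition of an $\epsilon$-bad client. For $q$ near 1, it is the same test with about $K$ other clients offline. The choice $q=1/2$ gives the Banzhaf value, and uniform $q$ gives the Shapley value (Owen, 1972). Whenever $K>0$,

$$\mathbb E_q\big[(Nq(1-q))^{-1/2}\big]=K^{-1/2}.\tag{2}$$

The target involves only ordinary coalitions, trained with $t=0$. The error of an estimate is $\mathrm{err}=(\mathbb E\|\hat\phi-\phi\|_N^2)^{1/2}$.

**Challenges.** *First*, a client observes $F_k$, while its harm concerns $V$. *Second*, the effect of removal depends on the whole path from weight 1 to weight 0. *Third*, clients who explore their paths simultaneously disturb each other's measurements.

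## 3 OUR SOLUTION

### 3.1 SVC: Self-Valuing Clients

**Local measurement.** We train twice with the same client weights, once with $t=0$ and once with $t=\tau>0$. Client $k$ computes

$$D_k(p)=\frac{F_k(w(p,\tau))-F_k(w(p,0))}{\tau}.$$

This is the derivative in $p_k$ of

$$U(p)=\frac{\Phi(p,\tau)-\Phi(p,0)}{\tau},$$

and $U$ approximates the validation loss. This reciprocity is known. It underlies equilibrium propagation (Scellier & Bengio, 2017) and the mirrored influence hypothesis (Ko et al., 2024).

**Simultaneous probing.** A client *probes* by drawing its weight uniformly from $[0,1]$. Its expected derivative then equals the full effect of its removal on $U$.

The main question is how many clients can probe at once. A group of $m$ probing clients changes $U$ by at most $m$ units of influence. By orthogonality, the resulting biases have Euclidean norm $O(m)$ *over all clients together*, in the Shapley and Banzhaf cases. Hence about $\sqrt N$ clients can probe in each training.

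**Algorithm 1** SVC

```
Input: tilt τ > 0, probing rate δ in [0, 1/2], repetitions T
for each of T independent repetitions do
    Announcement (Server): Broadcast q, drawn as in Definition 1.
    Private draw (Client): Draw x_k ~ Bernoulli(q), e_k ~ Bernoulli(δ),
        θ_k ~ Uniform[0,1]. Set p_k = θ_k if e_k = 1, else p_k = x_k.
    Training (All): Compute w(p,0) and w(p,τ).
    Local inference (Client): Record e_k·D_k(p)/δ, or D_k(p) if δ = 0.
end for
Self-regulation (Client): Average the records to estimate φ_k.
    Leave the federation if the estimate exceeds ε.
```

**Overhead of SVC's implementation.** Each repetition costs two trainings and at most two extra forward passes per client. A client applies its weight by scaling its own gradients, so training can use secure aggregation (Bonawitz et al., 2017). It never reports its weight, its losses, or its estimate.

### 3.2 Theoretical Analysis

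The following conditions range over all $k$, $p\in[0,1]^N$, $\theta\in[0,1]$ and $t\ge0$, with constants $a,b,c>0$.

**Assumption 1.** *$|V(w(p^{k\to\theta},t))-V(w(p,t))|\le c\,|\theta-p_k|$.*

**Assumption 2.** *$V(w(p,0))-V(w(p,t))\le bt$.*

**Assumption 3** (used only where stated)**.** *$|F_k(w(p^{k\to\theta},t))-F_k(w(p,t))|\le a\,|\theta-p_k|$.*

Assumption 1 gives $|\phi_k|\le c$, so we aim for error $\eta c$ with $\eta<1$.

**Theorem 1 (General learners).** *Suppose Assumptions 1 and 2 hold and $0<\tau\le c/b$.*

*(a) For $6/\sqrt K\le\eta\le1$, SVC with $\delta=\eta\sqrt K/(6N)$ has $\mathrm{err}\le\eta c$ whenever*

$$T\ge\frac{24N}{\eta^3\sqrt K}.$$

*(b) For $K\ge1$, a variant with three trainings per repetition is exactly unbiased. For every $\eta>0$, it has $\mathrm{err}\le\eta c$ whenever $T\ge36N/(\eta^2K^{1/3})$.*

The constant $b$ only sets the tilt. Neither $b$ nor a client's influence on its own loss affects the number of trainings.

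**Theorem 2 (Stable learners).** *Under Assumptions 1–3 with $K>0$, SVC with $\delta=0$ and $\tau=(2a\sqrt K/b)^{1/2}$ satisfies*

$$\mathrm{err}\le\underbrace{\frac{c}{\sqrt T}}_{\text{sampling}}+\underbrace{\frac{\sqrt{2ab}}{K^{1/4}}}_{\text{bias}}.$$

For the lower bound, consider any randomized algorithm that adaptively requests at most $T$ trainings, with weights of its choice. It sees each trained model and the values of $R$, $V$ and all $F_k$ there. Let $\bar K=\max\{K,2\}$.

**Theorem 3 (Optimality).** *There are absolute constants $\gamma_0,C_0>0$ such that the following hold for all $0<\eta\le\gamma_0$ and $a,b,c>0$.*

*(a) Achieving $\mathrm{err}\le\eta c$ on every learner satisfying Assumptions 1 and 2 requires*

$$T\ge\frac{\gamma_0N}{\eta^3\sqrt{\bar K}+\log\bar K}.$$

*(b) If $ab\ge C_0c^2\sqrt{\bar K}$, achieving it on every learner satisfying Assumptions 1–3 requires $T\ge\gamma_0N/\sqrt{\bar K}$.*

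*(c) If the algorithm sees only coalition scores $u(x)$, it requires $T\ge\gamma_0N/\log N$, even under Assumptions 1–3 with $a=b=c$.*

In (a) and (b), the hard learners have a convex regularizer and known linear losses. Extra forward passes therefore do not help.

**Corollary 1 (Shapley values from gradients).** *Let $f\in C^1([0,1]^N)$ satisfy $|\partial_kf|\le c$ for all $k$. For $(\log N)^{1/3}N^{-1/6}\le\eta\le\gamma_0$, estimating the Shapley values of $f|_{\{0,1\}^N}$ with $\mathrm{err}\le\eta c$ takes $\Theta(\sqrt N/\eta^3)$ evaluations of $(f,\nabla f)$ in the worst case. The same holds for Banzhaf values.*

All proofs are in Appendix A.

**Effect of stability.** Fix $\eta\le\gamma_0$ and let $K$ be large. If $ab\le\eta^2c^2\sqrt K/8$, Theorem 2 needs only $\lceil4/\eta^2\rceil$ repetitions. If $ab\ge C_0c^2\sqrt K$, the optimal cost is $\Theta(N/\sqrt K)$. For Shapley values, a constant-factor change in $ab/c^2$ thus moves the cost from $O(1)$ to $\Theta(\sqrt N)$.

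**Effect on self-regulation.** By Markov's inequality, the expected fraction of clients that have $|\phi_k-\epsilon|>\gamma c$ and still decide wrongly is at most $\eta^2/\gamma^2$.

## 4 EVALUATION

Our comparison is analytical. We report no experiments.

### 4.1 Settings

**Regularized convex learners.** Let $R$ be $\lambda$-strongly convex on a convex set, and let all losses be convex and $G$-Lipschitz. Changing one weight by $s$ moves the minimizer by at most $G|s|/\lambda$, so we may take $a=b=c=G^2/\lambda$. Theorem 2 applies in any dimension, including to hinge losses, quantile losses and constrained models.

**Learners that fit each client closely.** Here $a$ can be of order one while $b$ and $c$ are of order $1/N$. Theorem 2 is then uninformative, but Theorem 1 still applies.

**Differentiable procedures.** Corollary 1 does not require risk minimization. The function $f$ may be the validation loss of a training run differentiated in its data weights (Ilyas & Engstrom, 2025). It may also be a network's output as features move from a baseline to an input.

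### 4.2 Results

Table 1 lists the worst-case number of trainings at a small constant accuracy.

| Observations | Leave-one-out, $q=1$ | About $K$ absent, $K$ large | Shapley or Banzhaf |
|---|---|---|---|
| Coalition scores only | $\Theta(N)$ | $\Omega(N/\log N)$ | $\Omega(N/\log N)$ |
| Clients' own losses | $\Theta(N)$ | $\Theta(N/\sqrt K)$ | $\Theta(\sqrt N)$ |
| Own losses, $ab\ll c^2\sqrt K$ | not applicable | $O(1)$ | $O(1)$ |

Table 1: Trainings needed to estimate the harm of all clients.

## 5 RELATED WORK

*Loss-based selection.* FedSRC and iterative trimming (Shen & Sanghavi, 2019) select data by the level of the loss. They do not estimate the effect of removal.

*Sampling estimators.* Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019), Data Banzhaf (Wang & Jia, 2023), KernelSHAP (Lundberg & Lee, 2017) and Leverage SHAP (Musco & Witter, 2025) query coalition scores. The last uses $O(N\log N)$ queries at constant accuracy. Theorem 3(c) applies to all such methods.

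*Structured games.* Cheaper methods exist for sparse values (Lin et al., 2022) and for models whose predictions depend on few training points (Yang et al., 2026).

*Derivative-based methods.* Guarantees for influence functions require smoothness (Giordano et al., 2019). Integrated gradients (Sundararajan et al., 2017) also integrate along a path, but move all coordinates together and obtain the Aumann–Shapley value. In-Run Data Shapley (Wang et al., 2025) values a different game, defined along one training run.

The closest work is Ko et al. (2024), who update the model on test data and score training points by forward passes. Our $D_k$ is a measurement of that kind. What we add is the probing design, guarantees for the discrete values, and the lower bounds.

## 6 CONCLUDING REMARKS

Clients' own losses reduce the cost of estimating all Shapley values from nearly $N$ trainings to $\Theta(\sqrt N)$, and to a constant for sufficiently stable learners.

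**Limitations.** The error is averaged over clients and measured against $c$, so values far below $c$ need small $\eta$. We assume exact training, and errors in the measured losses are magnified by $1/\tau$. Clients must follow the protocol, and we claim no differential privacy. Individual harms need not predict the effect of removing many clients together. We do not prove that Theorem 1(b) is optimal for budgets above $N$.

## REFERENCES

Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript under double-blind review.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

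R. Giordano et al. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. Preprint, 2025.

R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

M. Ko et al. The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. *CVPR*, 2024.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

J. Lin et al. Measuring the effect of training data on deep learning predictions via randomized experiments. *ICML*, 2022.

S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.

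G. Owen. Multilinear extensions of games. *Management Science*, 1972.

B. Scellier and Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 2017.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

J. T. Wang, P. Mittal, D. Song, and R. Jia. Data Shapley in one training run. *ICLR*, 2025.

X. Yang, H.-W. Chen, M.-S. Chen, and J. Pei. Local Shapley: Model-induced locality and optimal reuse in data valuation. arXiv:2603.03672, 2026.

## A THEORETICAL ANALYSIS

### A.1 Preliminary Lemmas

Lemma 1 is a form of the envelope theorem (Milgrom & Segal, 2002), and Lemma 2 is Bessel's inequality.

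**Lemma 1.** *The function $\theta\mapsto F_k(w(p^{k\to\theta},t))$ is nonincreasing, and*

$$U(p^{k\to\theta_2})-U(p^{k\to\theta_1})=\int_{\theta_1}^{\theta_2}D_k(p^{k\to\theta})\,d\theta.\tag{3}$$

*Under Assumptions 1 and 2, $U$ is $c$-Lipschitz in each coordinate, $|D_k(p^{k\to\theta})|\le c$ for almost every $\theta$, and $u-b\tau\le U\le u$ on $\{0,1\}^N$.*

*Proof.* Put $f(\theta)=\Phi(p^{k\to\theta},t)$ and $\ell(\theta)=F_k(w(p^{k\to\theta},t))$. For $\theta_1<\theta_2$, inserting each minimizer into the other objective gives

$$(\theta_2-\theta_1)\ell(\theta_2)\le f(\theta_2)-f(\theta_1)\le(\theta_2-\theta_1)\ell(\theta_1).$$

So $\ell$ is nonincreasing, and Riemann sums give $f(\theta_2)-f(\theta_1)=\int_{\theta_1}^{\theta_2}\ell$. Subtracting the cases $t=\tau$ and $t=0$ proves (3).

The same argument in the variable $t$ gives $U(p)=\frac1\tau\int_0^\tau V(w(p,t))\,dt$, with a nonincreasing integrand. The bounds on $U$ follow from the assumptions. Differentiating (3) then bounds $D_k$. □

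Fix $q\in(0,1)$. For a function $g$ of all the private draws in one repetition, define

$$\Delta_kg=\mathbb E[g\mid e_k=0,x_k=1]-\mathbb E[g\mid e_k=0,x_k=0].$$

Let $Z_k=(1-e_k)(x_k-q)$ and $s^2=(1-\delta)q(1-q)$.

**Lemma 2.** *We have $\Delta_kg=\mathbb E[gZ_k]/s^2$ and $\sum_k(\Delta_kg)^2\le\mathrm{Var}(g)/s^2$.*

*Proof.* The identity follows by conditioning on $(e_k,x_k)$. The variables $Z_k/s$ are centered and orthonormal, so $\sum_k(\mathbb E[gZ_k]/s)^2\le\mathrm{Var}(g)$. □

### A.2 Proof of Theorem 1

Let $m=\delta N$. In both parts $1\le m\le N/2$. Put $g=U(p)-u(x)$. By Lemma 1 and $b\tau\le c$,

$$|U(p)-U(x)|\le c\sum_je_j,\qquad -c\le U(x)-u(x)\le0.\tag{4}$$

**Part (a).** Condition on $q$. By independence and (3), the mean of client $k$'s record is

$$\mathbb E\int_0^1D_k(p^{k\to\theta})\,d\theta=\mathbb E\big[U(p^{k\to1})-U(p^{k\to0})\big]=\Delta_k[U(p)].$$

Its target is $\Delta_k[u(x)]$, so its bias is $\Delta_kg$.

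Since $\mathbb E(\sum_je_j)^2\le m^2+m\le2m^2$, (4) bounds the standard deviation of $g$ by $\sqrt2cm+c/2$. Lemma 2 and $\delta\le1/2$ give

$$\|\Delta g\|_N\le\frac{3cm}{\sqrt{Nq(1-q)}}.$$

Averaging over $q$ with the triangle inequality and (2), the bias has norm at most $3cm/\sqrt K$.

Each record has second moment at most $c^2/\delta$. Therefore

$$\mathrm{err}\le\frac{3cm}{\sqrt K}+c\sqrt{\frac{N}{mT}}.$$

With $m=\eta\sqrt K/6$ and the stated $T$, each term is at most $\eta c/2$.

**Part (b).** Take $m=K^{1/3}$ and also train $w(x,0)$. The server computes $g$ from $u(x)$ and the two aggregate objective values, and broadcasts it. Client $k$ records

$$e_kD_k(p)/\delta-gZ_k/s^2.$$

By Lemma 2, this is unbiased given $q$.

When $Z_k\ne0$, (4) gives $|g|\le c(1+\sum_{j\ne k}e_j)$. This bound is independent of $Z_k$ and has second moment at most $5c^2m^2$. The two terms of the record therefore have $L^2$ norms at most $c\sqrt{N/m}$ and $\sqrt{10}\,cm/\sqrt{q(1-q)}$.

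For Shapley values, draw $q$ with density $1/(\pi\sqrt{q(1-q)})$ and multiply the record by $\pi\sqrt{q(1-q)}\le2$, which keeps it unbiased. In every case a record has $L^2$ norm at most

$$2c\sqrt{N/m}+\sqrt{10}\,cm\sqrt{N/K}\le6c\sqrt N/K^{1/6}.$$

Averaging $T$ records completes the proof. □

### A.3 Proof of Theorem 2

Let $\ell_t(\theta)=F_k(w(x^{k\to\theta},t))$. By monotonicity and Assumption 3, $\ell_t(x_k)-\int_0^1\ell_t$ lies in $[0,a]$ if $x_k=0$ and in $[-a,0]$ if $x_k=1$. Subtracting the cases $t=\tau$ and $t=0$ and using (3),

$$\big|D_k(x)-\big(U(x^{k\to1})-U(x^{k\to0})\big)\big|\le a/\tau.$$

The function $U-u$ takes values in an interval of length $b\tau$. By Lemma 2 with $\delta=0$ and by (2), the harm vectors of $U$ and $u$ differ by at most $b\tau/(2\sqrt K)$ in $\|\cdot\|_N$.

Assumption 3 makes $D_k$ continuous in $p_k$, so $|D_k|\le c$ everywhere. Hence

$$\mathrm{err}\le\frac a\tau+\frac{b\tau}{2\sqrt K}+\frac c{\sqrt T},$$

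and the stated $\tau$ gives the result. □

### A.4 Lemmas for the Lower Bound

The hard game is a clipped median of $r$ random additive games. Its harm vector correlates with their average, while a gradient reveals only one of them. The clipped median is also small enough to be switched off once a few clients probe.

Let $r\le\bar K^{1/3}$ be an odd positive integer and let $m=\sqrt{\bar K/r}\ge1$. Let $S\in\{\pm1\}^{r\times N}$ be uniform, and put $X_k=r^{-1/2}\sum_iS_{ik}$, so that $\mathbb E\|X\|_N^2=1$. Write $\langle v,v'\rangle_N=\frac1N\sum_kv_kv'_k$.

Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[-1,1]$, and $\chi'=0$ outside $(-2,2)$. Define

$$H(y)=m\,\chi\big(\mathrm{med}(y)/m\big),\qquad u_0(x)=H\big(S(\mathbf 1-x)\big).$$

Let $\phi(u_0)$ be the harm vector of $u_0$, and let $v=-\frac{\sqrt r}2\phi(u_0)$.

**Lemma 3.** *For every $S$, $\|v\|_N\le1$. Moreover, $\mathbb E\langle v,X\rangle_N\ge1/1200$.*

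*Proof.* If $K\ge2$, then $|u_0|\le2m$, Lemma 2 and (2) give $\|\phi(u_0)\|_N\le2m/\sqrt K=2/\sqrt r$. Otherwise $r=1$ and $|\phi_k(u_0)|\le1$. This proves the first claim.

Fix $k$, and let $n-1$ be the number of other clients absent from $x$. Given $n$, let $Y_1,\dots,Y_r$ be independent sums of $n$ random signs. The value $u_0(x^{k\to1})$ is independent of column $k$ of $S$. By symmetry among rows, and among the $n$ columns that enter $u_0(x^{k\to0})$,

$$\mathbb E[v_kX_k]=\frac r2\,\mathbb E\big[S_{1k}u_0(x^{k\to0})\big]=\frac r2\,\mathbb E\Big[\frac{Y_1H(Y)}n\Big].\tag{5}$$

Now fix $n$. Up to an additive constant, $H(Y)=\int\chi'(z/m)\mathbf 1\{\mathrm{med}(Y)>z\}\,dz$. The indicator depends on $Y_1$ only if exactly half of the other $Y_i$ exceed $z$, and then it equals $\mathbf 1\{Y_1>z\}$. With $j=(r-1)/2$ and $P_z=\Pr(Y_1>z)$,

$$\mathbb E[Y_1H(Y)]=\int\chi'(z/m)\binom{2j}{j}\big(P_z(1-P_z)\big)^j\,\mathbb E\big[Y_1\mathbf 1\{Y_1>z\}\big]\,dz.\tag{6}$$

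The integrand is nonnegative.

Suppose $r\le n\le64\bar K$ and $|z|\le z_0:=\frac18\sqrt{n/r}$. We bound the three factors.

- Since $z_0\le m$, we have $\chi'(z/m)=1$.
- Every atom of $Y_1$ has mass at most $n^{-1/2}$, so $|P_z-\frac12|\le\frac{z_0+1}{2\sqrt n}\le\frac9{16\sqrt r}$. Bernoulli's inequality gives $(4P_z(1-P_z))^j\ge1/3$. As $4^{-j}\binom{2j}j\ge1/(2\sqrt r)$, the binomial probability in (6) is at least $1/(6\sqrt r)$.
- Since $\mathbb E|Y_1|\ge\sqrt n/2$, we have $\mathbb E[Y_1\mathbf 1\{Y_1>z\}]\ge\frac12\mathbb E|Y_1|-|z|\ge\sqrt n/8$.

Integrating over $|z|\le z_0$ shows that (6) is at least $n/(192r)$.

It remains to check that $\Pr(r\le n\le64\bar K)\ge1/3$. For Shapley values, $n$ is uniform on $\{1,\dots,N\}$ and $N=\pi^2K$, so this is immediate.

For fixed $q$, the variable $n-1$ is binomial with mean in $[K/2,2K]$. Markov's inequality gives $\Pr(n>64\bar K)\le1/25$. If $r=1$, then $n\ge r$ always. If $r\ge3$, then $K/2\ge r^3/2\ge r$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $\Pr(n\ge r)\ge1/2$.

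Thus (5) is at least $1/(2\cdot192\cdot3)\ge1/1200$. □

**Lemma 4.** *A deterministic procedure adaptively reads at most $L$ entries of $S$. It also receives $T$ messages, each an arbitrary function of $S$ with values in a fixed set of size $M$. If its output always satisfies $\|o\|_N\le1$, then*

$$\mathbb E\langle o,X\rangle_N\le4\sqrt{\frac{T\log M+L/r}{N}}.$$

*Proof.* Fix one of the $M^T$ message sequences and supply it regardless of $S$. The procedure becomes a decision tree of depth at most $L$, which we let output zero on impossible histories.

Suppose it reads $n_k\le r$ distinct entries of column $k$, with sum $B_k$. Write $X=X'+X''$ with $X'_k=B_k/\sqrt r$.

For each $\lambda\in\mathbb R^N$, the quantity $\exp\sum_k(\lambda_kB_k-\lambda_k^2n_k/2)$ is a supermartingale along the reads. Following the method of mixtures (de la Peña et al., 2004), average over $\lambda\sim\mathcal N(0,I/r)$ to get

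$$\mathbb E\prod_k(1+n_k/r)^{-1/2}\exp\frac{B_k^2}{2(r+n_k)}\le1.$$

Hence $\mathbb E\exp(\|X'\|_2^2/4)\le\exp(L/(2r))$. Given the leaf, the unread entries are independent signs. So $\langle o,X''\rangle_N$ is centered and sub-Gaussian with variance proxy $1/N$.

Taking maxima over all message sequences,

$$\mathbb E\max\|X'\|_2^2\le4T\log M+2L/r,\qquad\mathbb E\max\langle o,X''\rangle_N\le\sqrt{2T\log M/N}.$$

The actual run uses one of these sequences. Since $\langle o,X'\rangle_N\le\|X'\|_2/\sqrt N$, the claim follows. □

The last lemma lets us smooth the median where no algorithm is likely to look.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_r$ be independent polynomials on $\mathbb R^N$ of degree at most $2T$, with independent $\mathcal N(0,\sigma^2)$ coefficients. For fixed functions $y_i$, let $\tilde y_i=y_i+\zeta_i$ and*

$$\mathrm{gap}(p)=\min_{i\ne i'}|\tilde y_i(p)-\tilde y_{i'}(p)|.$$

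*Let $\mathcal E$ be an event on which all $\tilde y_i$ are $\Lambda$-Lipschitz on $[0,1]^N$. Suppose each of $p^1,\dots,p^T\in[0,1]^N$ is chosen from the values and gradients of the $\zeta_i$ at earlier points. For every $\kappa>0$ there is $\nu>0$, depending only on $N,r,T,\sigma,\Lambda,\kappa$, such that*

$$\Pr\big(\mathcal E\text{ and }\min_j\mathrm{gap}(p^j)\le\nu\big)\le\kappa.$$

*Proof.* Set $\nu_0=1$. Given $\nu_{j-1}$, put $\rho=\min\{1,\nu_{j-1}/(4\Lambda)\}$. If $p^j$ is within $\rho$ of an earlier point whose gap exceeds $\nu_{j-1}$, then on $\mathcal E$ its own gap exceeds $\nu_{j-1}/2$.

Suppose instead that $p^j$ is at distance at least $\rho$ from all earlier points. The polynomial $\prod_{l<j}\|p-p^l\|_2^2$ vanishes with its gradient at those points. Its coefficient vector is therefore orthogonal to all previous linear measurements of each $\zeta_i$. That vector has norm at most some $C(N,T)$, and the polynomial is at least $\rho^{2T}$ at $p^j$.

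Given the past, the $\zeta_i(p^j)$ are thus independent Gaussians with standard deviation at least $\sigma\rho^{2T}/C(N,T)$. Choose $\nu_j\le\nu_{j-1}/2$ so small that, in this case, $\mathrm{gap}(p^j)\le\nu_j$ has conditional probability at most $\kappa/T$. Summing over the first $j$ with $\mathrm{gap}(p^j)\le\nu_j$ proves the claim with $\nu=\nu_T$. □

### A.5 Proof of Theorem 3

**Step 1: extending the game.** Fix smooth functions $\alpha,\psi:\mathbb R\to[0,1]$. Let $\alpha=1$ on $(-\infty,1/3]$ and $\alpha=0$ on $[2/3,\infty)$. Let $\psi=1$ on $[1/3,2/3]$ and $\psi=0$ outside $(0,1)$. On $[-1,2]^N$, define

$$y_i(p)=\sum_kS_{ik}\alpha(p_k),\qquad Q(p)=\sum_k\psi(p_k)^2.$$

Fix small $\xi,\kappa\in(0,1)$. Draw the $\zeta_i$ of Lemma 5 independently of $S$. Let $\mathcal E$ be the event that all $|\zeta_i|$ and $|\partial_k\zeta_i|$ are at most $\xi$ on $[-1,2]^N$, and choose $\sigma$ so that $\Pr(\mathcal E)\ge1-\kappa$. Take $\nu\le\xi$ from Lemma 5. It depends neither on $S$ nor on how the queries are chosen.

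Let $\mathrm{med}_\nu$ be the median convolved with a smooth even density supported in $[-\nu/4,\nu/4]^r$. Its gradient is a probability vector, and it is within $\nu$ of the median. It equals the median near any point whose coordinates differ pairwise by more than $\nu$. Set

$$h(p)=m\,\chi\big(\mathrm{med}_\nu(\tilde y(p))/m\big)\,\alpha\big(Q(p)/m\big).$$

On $\mathcal E$, we have $|h|\le2m$ and $|\partial_kh|\le C_1$ for an absolute constant $C_1$. Also $|h-u_0|\le2\xi$ on $\{0,1\}^N$, so the two harm vectors differ by at most $4\xi$ in each coordinate.

**Step 2: realizing it as a learner.** Let $G_1$ and $G_2$ bound $\|\nabla h\|_2$ and $\|\nabla^2h\|_{\mathrm{op}}$, uniformly over $p$, $S$ and $\mathcal E$. They are finite by compactness. Put

$$c'=\frac c{C_1},\qquad\omega=\frac b{8c'm},\qquad a_0=\frac{16c'^2}b\big(mG_2+G_1^2\big).$$

On $\mathcal Z=[-1,2]^N\times\mathbb R$, define

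$$\Psi(p,t)=c'\,\frac{\sin\omega t}\omega\,h(p)-\frac{a_0}2\|p\|_2^2-\frac b4t^2.$$

On $\mathcal E$, we have $\partial_t^2\Psi\in[-3b/4,-b/4]$. The second derivative of $\Psi$ in a direction $(d,d_0)$ is at most

$$\Big(\frac{8c'^2mG_2}b-a_0\Big)\|d\|_2^2+2c'G_1\|d\|_2|d_0|-\frac b4d_0^2\le-\frac{a_0}2\|d\|_2^2-\frac b8d_0^2.$$

So $\Psi$ is strongly concave. Take $\mathcal W=\mathbb R^{N+1}$ and

$$F_k(w)=w_k,\qquad V(w)=w_{N+1},\qquad R(w)=\max_{z\in\mathcal Z}\{\Psi(z)-\langle z,w\rangle\}.$$

The regularizer is finite and convex. Every admissible $z=(p,t)$ is interior to $\mathcal Z$, so $R(w)+\langle z,w\rangle\ge\Psi(z)$ with equality exactly when $w=\nabla\Psi(z)$. Hence $\Phi=\Psi$, $w(p,t)=\nabla\Psi(p,t)$, and $u=c'h$ on $\{0,1\}^N$.

The bounds $|\partial_k\partial_t\Psi|\le c$, $|\partial_t^2\Psi|\le b$ and $|\partial_k^2\Psi|\le2a_0$ verify Assumptions 1 and 2, and Assumption 3 with $a=2a_0$. Everything a training reveals is a known function of $(p,t)$, $h(p)$ and $\nabla h(p)$. Outside $\mathcal E$, we answer queries by the same formulas.

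**Step 3: simulating a training.** Condition on the $\zeta_i$ and on the algorithm's coins. If $Q(p)\ge m$, then $h$ vanishes near $p$ and the answer does not depend on $S$.

Otherwise the set $\mathcal B=\{k:1/3<p_k<2/3\}$ has fewer than $m$ elements. A simulator receives one message containing:

- an index $i$ at which the median of $\tilde y(p)$ is attained;
- the integer $\sum_{k:p_k\le1/3}S_{ik}$, clipped to $[-\lceil4m\rceil,\lceil4m\rceil]$.

It then reads $S_{ik}$ for $k\in\mathcal B$, and computes $h(p)$ and $\nabla h(p)$ with $\tilde y_i$ in place of $\mathrm{med}_\nu(\tilde y)$.

Clipping does not change this answer. When it occurs, the true and computed values of $\tilde y_i$ have the same sign and magnitude at least $2m$, where $\chi(\cdot/m)$ is flat. The answer is therefore correct whenever $\mathrm{gap}(p)>\nu$.

Now apply Lemma 5 conditionally on $S$ and the coins. With probability at least $1-2\kappa$, the event $\mathcal E$ holds and the simulated run equals the real one. There are at most $r(8m+3)\le11\bar K$ possible messages, and at most $Tm$ entries are read.

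**Step 4: part (a).** Let $o$ be the projection of $-\sqrt r\,\hat\phi/(2c')$ onto the unit ball of $\|\cdot\|_N$, where $\hat\phi$ is the simulated output. This ball contains $v$. The assumed accuracy and Step 3 give

$$\big(\mathbb E\|o-v\|_N^2\big)^{1/2}\le\frac{\sqrt r}2(C_1\eta+4\xi)+2\sqrt{2\kappa}.$$

Suppose $r\le(2400C_1\eta)^{-2}$. For small enough $\xi$ and $\kappa$, the right side is at most $1/2400$. Lemma 3 and Cauchy–Schwarz then give $\mathbb E\langle o,X\rangle_N\ge1/2400$.

Apply Lemma 4 conditionally on the $\zeta_i$ and the coins. Since $m/r=\sqrt{\bar K}/r^{3/2}$, we obtain

$$T\Big(\log(11\bar K)+\frac{\sqrt{\bar K}}{r^{3/2}}\Big)\ge\frac N{9600^2}.\tag{7}$$

Take $\gamma_0\le1/(2400C_1)$, and let $r$ be the largest odd integer not exceeding $\min\{\bar K^{1/3},(2400C_1\eta)^{-2}\}$. It is at least one third of this minimum, so $\sqrt{\bar K}/r^{3/2}=O(1+\eta^3\sqrt{\bar K})$. After decreasing $\gamma_0$, (7) proves (a).

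**Step 5: part (b).** Take $r=1$, so that $m=\sqrt{\bar K}$. There are no ties, and we omit the perturbation and the smoothing. Then

$$h=m\,\chi(y_1/m)\,\alpha(Q/m).$$

Where $Q<m$, both $\|\nabla y_1\|_2^2$ and $\|\nabla Q\|_2^2=\sum_k4\psi(p_k)^2\psi'(p_k)^2$ are $O(m)$. The Hessians of $y_1$ and $Q$ are diagonal with bounded entries. Elsewhere $h$ vanishes locally.

The chain rule gives $G_1^2=O(m)$ and $G_2=O(1)$. Hence $2a_0\le C_0c^2\sqrt{\bar K}/b\le a$ for a suitable absolute $C_0$. These learners satisfy Assumption 3, and (7) with $r=1$ proves (b).

**Step 6: part (c).** Take $r=1$, $\mathcal W=\mathbb R$, $F_k(w)=-X_kw$, $V(w)=w$ and $R(w)=w^2/(2c)$. Then $w(p,t)=c(\sum_kp_kX_k-t)$. The assumptions hold with $a=b=c$, and $\phi=cX$.

Each coalition score takes at most $2N+1$ values. The projection $o$ of $\hat\phi/c$ onto the unit ball satisfies $\mathbb E\langle o,X\rangle_N\ge1-\eta$. Lemma 4 with $L=0$ gives $T\log(2N+1)\ge(1-\eta)^2N/16$. □

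### A.6 Proof of Corollary 1

For the upper bound, repeat the proof of Theorem 1(a) with $U=f$, $u=f|_{\{0,1\}^N}$ and $D_k=\partial_kf$. The condition $\eta\ge6/\sqrt K$ holds throughout the stated range once $\gamma_0$ is small enough.

For the lower bound, use $f=c'h$ in Steps 1, 3 and 4 of Appendix A.5, which simulate exactly a value and a gradient. Here $K=\Theta(N)$ and $\eta^3\sqrt N\ge\log N$, so the two bounds have the same order. □
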